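\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,titlesec}
\usepackage[colorlinks=true]{hyperref}

\titleformat*{\section}{\large\bfseries}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection}{0.75em}{}[.\ ]
\setlist{itemsep=0pt,topsep=5pt}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\pref}{\succcurlyeq}
\newcommand{\preff}{\succcurlyeq^{\circ}}
\newcommand{\imp}{\rightsquigarrow}
\newcommand{\impp}{\rightsquigarrow^{\circ}}
\newcommand{\nimp}{\not\rightsquigarrow}
\newcommand{\nimpp}{\not\rightsquigarrow^{\circ}}
\newcommand{\fil}{\mathfrak{f}}
\newcommand{\cov}{\operatorname{cov}(\mathcal{M})}
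\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}[1]{\textup{\textbf{#1}}}

\title{The Limits of Axiomatizing Event-Based Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
Piermont and Zuazo-Garin show that two dynamic consistency axioms identify when
an agent's revised bets reflect her having learned an event, provided that she
distinguishes finitely many contingencies. We show that these axioms still
suffice when she distinguishes countably many, and can fail to suffice when she
distinguishes $\aleph_1$. Over any infinite language, moreover, they have no
replacement. No formula built from comparisons of bets, with conjunctions and
disjunctions as long as the number of bets, characterizes event-based updating.
This remains true if the formula may quantify universally over sets of bets, and
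if the agent is known to be a dynamically consistent, finitely additive Bayesian.
Over a countable language, we construct one such agent whose updating is
event-based if and only if the continuum hypothesis holds.
\end{abstract}

\section{Introduction}

A decision maker (DM) who revises her bets may have learned a fact about the
world, or she may have noticed a connection that she had overlooked. Piermont and
Zuazo-Garin (2026), henceforth PZ, make this distinction precise. They recover a
subjective state-space from bets on \emph{contingencies}, which are sets of
statements in a language. An update is \emph{event-based} if it amounts to
deleting some of the states.

The distinction is useful because it comes with a test. PZ's Theorem~5
characterizes event-based updating by two axioms, DC-A and DC-B, for DMs who
distinguish finitely many contingencies. That proviso excludes, for instance, a
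bidder who tells apart all possible prices. For such DMs, PZ provide only a
criterion that asks for the existence of suitable \emph{sets} of contingencies,
which they themselves regard as opaque. This paper asks how far the finiteness
assumption can be relaxed, with their axioms or with any others.

We first locate the point at which their axioms stop working. The axioms suffice
when the DM distinguishes countably many contingencies, and also, regardless of
cardinality, when her initial reasoning satisfies a continuity condition
(Theorem~\ref{thm:suffice}). They need not suffice when she distinguishes
$\aleph_1$ contingencies (Theorem~\ref{thm:fail}). The following example shows
what goes wrong.

\begin{example}\label{ex:coin}
A coin will be tossed infinitely often. For each possible outcome
$u\in\{0,1\}^{\N}$, two analysts have each written a report. The DM thinks that
either report on $u$, taken alone, says nothing about the coin, but that together
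they rule out $u$. She understands every contingency as a finite union of
\emph{cells}. A cell describes finitely many tosses and declares finitely many
reports correct. It may declare both reports on $u$ correct only if its
description of the tosses excludes $u$. In other words, she can imagine that both
analysts are right only by imagining where the coin departs from $u$.

Later she becomes convinced of each report, and values every bet at the fair odds
of the tosses it describes. She has forgotten no implication, which is what DC-A
requires. She also satisfies DC-B, which concerns the overlap of two
contingencies: these involve finitely many reports, and any finite run of tosses
can be prolonged so as to exclude finitely many outcomes.

Yet none of her original states survives. In a surviving state all the reports
would be correct, so each outcome would be excluded by some finite description
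that is true there. By compactness, finitely many of these descriptions would
contradict one another. \hfill$\square$
\end{example}

One might hope to dispose of this DM by adding an axiom. Our main result
(Theorem~\ref{thm:noaxiom}) is that no such repair yields a characterization. Fix
any infinite language, for example a countable one. We allow an axiom to be any
formula built from comparisons between bets, using conjunctions and disjunctions
with as many terms as there are bets. It may also be required to hold for every
\emph{set} of bets. This covers any alternation of quantifiers over bets and
sequences of bets, and so the usual continuity, Archimedean and cancellation
conditions. From any such axiom we construct a DM whom it misclassifies. She
satisfies DC-A and DC-B, maximizes expected utility under a finitely additive
prior, and updates by Bayes' rule. In this sense the opacity of PZ's general
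criterion is unavoidable.

The reason is that the reports in Example~\ref{ex:coin} can be arranged to encode
an arbitrary system of finite constraints, so that a surviving state is a
solution of the system (Theorem~\ref{thm:encode}). One particular system yields a
DM, with a countable language and Borel measurable betting odds, whose updating
is event-based exactly when the continuum hypothesis holds
(Theorem~\ref{thm:ch}). These results do not hinge on bets with infinitely many
winning conditions. If only finite contingencies are allowed, they reappear in a
language with a continuum of statements (Theorem~\ref{thm:finite}).

Section~\ref{sec:dc} recalls the model and determines the reach of dynamic
consistency. Section~\ref{sec:axioms} presents the impossibility results, and
Section~\ref{sec:lit} discusses earlier work. Proofs are collected in the
Appendix. We work in the usual set theory, ZFC.

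\section{The Reach of Dynamic Consistency}\label{sec:dc}

\subsection{The Model}
The definitions in this subsection are due to PZ. A \emph{language} is a set
$\Lang$ of statements, and its nonempty subsets form the set $\K$ of
contingencies. For $x\in\R_+$ and $\Phi\in\K$, the \emph{bet} $x_\Phi$ pays $x$
if some statement in $\Phi$ is true. A \emph{pair} $(\pref,\preff)$ consists of
two reflexive and transitive relations on bets, the DM's prior and posterior
preferences. Her prior \emph{implication} relation is defined by
\[
\Phi\imp\Psi \quad\text{if}\quad
x_{\Psi\cup\Gamma}\sim x_{\Phi\cup\Psi\cup\Gamma}
\ \text{ for all } x\in\R_+ \text{ and } \Gamma\in\K,
\]
and $\impp$ is defined from $\preff$ in the same way. Both relations are
preorders. We call their equivalence classes the \emph{prior classes} and the
\emph{posterior classes}. A contingency is \emph{null} if it implies all others.

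An \emph{interpretation} consists of a set $W$ of states and a map $t:\K\to2^W$.
It is \emph{set-consistent} if $t(\Phi\cup\Psi)=t(\Phi)\cup t(\Psi)$ for all
$\Phi,\Psi$. It is \emph{faithful} to $\pref$ if, for all $\Phi,\Psi$:
\begin{enumerate}[label=(F\arabic*),leftmargin=0.6in]
\item $t(\Phi)\subseteq t(\Psi)$ exactly when $\Phi\imp\Psi$;
\item $t(\Phi)$ is empty exactly when $\Phi$ is null;
\item each state in $t(\Phi)\cap t(\Psi)$ lies in $t(\Gamma)$ for some $\Gamma$
with $\Gamma\imp\Phi$ and $\Gamma\imp\Psi$.
\end{enumerate}

\begin{definition}[Event-Based Updating]\label{def:event}
A pair is \df{event-based} if some interpretation $(W,t)$ faithful to $\pref$ has
a subset $W^\circ\subseteq W$ for which
$(W^\circ,\Phi\mapsto t(\Phi)\cap W^\circ)$ is faithful to $\preff$.\footnote{PZ's
Definition~8 calls $(W,t)$ an interpretation of $\pref$. As in their proofs, this
is read as a faithful one; otherwise $\pref$ would play no role.}
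\end{definition}

\begin{definition}[Dynamic Consistency]
A pair is \df{dynamically consistent} if it satisfies the following two axioms.
\begin{description}
\item[\textup{(DC-A)}] $\Psi\imp\Lambda$ entails $\Psi\impp\Lambda$.
\item[\textup{(DC-B)}] Whenever $\Psi\impp\Gamma$, $\Psi\impp\Gamma'$ and
$\Psi\nimpp\Lambda$, some $\Delta$ satisfies $\Delta\imp\Gamma$,
$\Delta\imp\Gamma'$, $\Delta\impp\Psi$ and $\Delta\nimpp\Lambda$.
\end{description}
\end{definition}

PZ prove that every event-based pair is dynamically consistent, and that the
converse holds when there are finitely many prior classes.

\subsection{Sufficiency}
The converse extends in two directions. Say that $\imp$ \emph{has meets} if any
two contingencies with a common lower bound have a greatest one. Let $\cov$ be
the least number of nowhere dense sets that cover $\{0,1\}^{\N}$. By Baire's
theorem, $\aleph_1\le\cov\le2^{\aleph_0}$.

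\begin{theorem}\label{thm:suffice}
A dynamically consistent pair is event-based if either
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\imp$ has meets; or
\item there are countably many posterior classes and fewer than $\cov$ prior
classes.
\end{enumerate}
In particular, it is event-based if there are countably many prior classes.
\end{theorem}

Condition (1) holds if $\imp$ is \emph{continuous}, in the sense that
$\Phi\imp\Psi$ whenever $\{\phi\}\imp\Psi$ for every $\phi\in\Phi$. The meet of
two contingencies is then the set of statements that imply both. Continuity holds,
for instance, if $\Lang$ is countable and $x_\Phi$ is valued at
$x\,\mu(\bigcup_{\phi\in\Phi}t(\{\phi\}))$ for a countably additive $\mu$. PZ
show in their appendix that their articulation condition also delivers meets.

The theorem also explains what dynamic consistency means in general. Any
countable set of contingencies can be enlarged to a countable set $\K'$ that
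contains a witness for each instance of DC-B arising within $\K'$. Our proof
applies to any set with two preorders, so the update is event-based when
Definition~\ref{def:event} is read with $\K'$ in place of $\K$. The question is
whether these countable explanations fit together.

\subsection{Insufficiency}
They need not, even when the DM's treatment of probabilities is orthodox.

\begin{definition}[Bayesian Pair]
A pair is \df{Bayesian} if there are a set-consistent interpretation $(W,t)$
faithful to $\pref$, a finitely additive probability $\mu$ on an algebra
containing every $t(\Phi)$, and an event $E$ with $\mu(E)>0$, such that $\pref$
and $\preff$ are represented by
\[
x_\Phi\mapsto x\,\mu(t(\Phi))\qquad\text{and}\qquad
x_\Phi\mapsto x\,\mu(t(\Phi)\mid E).
\]
\end{definition}

The event $E$ need not serve as $W^\circ$. Whenever $\Phi\impp\Psi$, faithfulness
requires the states in $t(\Phi)\setminus t(\Psi)$ to be deleted. Each such set
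has conditional probability zero, but together they may exhaust $E$.

\begin{theorem}\label{thm:fail}
Over every infinite language, there are dynamically consistent pairs of each of
the following kinds that are not event-based:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item a pair with exactly $\aleph_1$ prior classes;
\item a Bayesian pair with countably many posterior classes and exactly $\cov$
prior classes.
\end{enumerate}
\end{theorem}

Both cardinality bounds in Theorem~\ref{thm:suffice} are therefore sharp. The
smallest counterexample has $\aleph_1$ prior classes, and the smallest with
countably many posterior classes has $\cov$ prior classes.

\section{The Impossibility of a Behavioral Characterization}\label{sec:axioms}

Let $\Lang$ be infinite, and let $\kappa=2^{|\Lang|}$ be the number of bets.

\subsection{Axioms}
To show that no axiom will do, we must say what an axiom is. An
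\emph{observation} is a sentence ``$b\pref b'$'' or ``$b\preff b'$'' about two
specific bets. We also fix true-or-false \emph{variables} $e_\xi$, for
$\xi<\kappa$.

\begin{definition}[Axiom]\label{def:axiom}
The \df{axioms} form the smallest class of formulas that contains the
observations and the variables, and is closed under negation and under
disjunctions of at most $\kappa$ formulas. A pair \df{satisfies} an axiom if the
formula is true of the pair for all values of the variables. An axiom without
variables is \df{plain}.
\end{definition}

Conjunctions are obtained from negations and disjunctions. Since
$\kappa^{\aleph_0}=\kappa$, a quantifier over statements, stakes, contingencies,
or sequences of these is a conjunction or disjunction of permitted length.
Conditions that do not involve preferences, such as $\Phi\subseteq\Psi$, enter as
the constants true and false. Hence DC-A, DC-B, monotone continuity, and the
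existence of a countable order-dense set of bets are all plain axioms. The
variables can describe an arbitrary set of bets, or a relation between bets, so
they allow requirements that begin ``for every collection of bets.'' A list of up
to $\kappa$ axioms amounts to a single one. An axiom may be tailored to the
language and may name particular bets.

Some restrictions are needed for the question to have content. With disjunctions
of length $2^\kappa$, one could simply list all the event-based pairs. And if
``for all values of the variables'' were changed to ``for some,'' one could
simply assert that suitable states exist. This is what PZ's general criterion
does (see Lemma~\ref{lem:bs}).

\subsection{Updates That Encode Constraints}
Our tool is a family of DMs who differ in which reports they come to accept.

\addtocounter{example}{-1}
\begin{example}[continued]
Suppose that the DM accepts the reports on the outcomes in a set $Z$ and rejects
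the others. She is dynamically consistent whatever $Z$ is. Her updating is
event-based exactly when every finite run of tosses can be continued to an outcome
outside $Z$. Her value for any single bet, however, depends on her opinion of
only finitely many reports. \hfill$\square$
\end{example}

With more coins, and with reports that rule out larger sets of outcomes, finding
an outcome that escapes the accepted reports becomes a general constraint problem.
Let $J$ be a set of \emph{unknowns} and $V$ a set of \emph{values}. A
\emph{pattern} is a function from a nonempty finite subset of $J$ to $V$. A set
$R$ of patterns, thought of as forbidden, is \emph{solvable} if some $f:J\to V$
extends none of them.

\begin{theorem}\label{thm:encode}
Let $\Lang$ be infinite, and let $J$ and $V$ be nonempty sets of size at most
$\kappa$. To each set $R$ of patterns one can assign a dynamically consistent
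Bayesian pair $D(R)$ so that:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $D(R)$ is event-based if and only if $R$ is solvable;
\item for each observation there is a finite set $P_0$ of patterns such that its
truth in $D(R)$ depends only on $R\cap P_0$;
\item the prior implication relation of $D(R)$ does not depend on $R$.
\end{enumerate}
\end{theorem}

\subsection{Impossibility}
Finding a violation of a given axiom is itself a constraint problem. By
Theorem~\ref{thm:encode} and a diagonal argument, there is a DM whose surviving
states are precisely solutions to the problem of showing that she herself
violates the axiom.

\begin{theorem}\label{thm:noaxiom}
Let $\Lang$ be infinite. For every axiom in the sense of
Definition~\ref{def:axiom}, there is a dynamically consistent Bayesian pair that
is event-based if and only if it violates the axiom. The prior implication
relation of this pair can be chosen independently of the axiom.
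\end{theorem}

Thus any axiom that is necessary for event-based updating is not sufficient, even
together with DC-A and DC-B. It does not help the modeler to know that the DM is
Bayesian, or to know every implication she initially perceives. The contrast with
PZ's other notion of updating is complete: by their Theorem~7, implication-based
updating is characterized over every language by DC-A alone.

Nor does it help to combine the outcomes of many plain tests by an arbitrary rule.

\begin{corollary}\label{cor:twins}
Let $\Lang$ be infinite. For any countable list of plain axioms, there are two
dynamically consistent Bayesian pairs that satisfy exactly the same members of
the list, of which one is event-based and the other is not.
\end{corollary}

The list may contain, for example, every finite sentence about $\pref$ and
$\preff$ that can be written with unions, the arithmetic of stakes, and
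quantifiers over bets and sequences of bets.

\subsection{An Undecidable Update}
The difficulty can be seen in a single DM. Let $\Lang=\N$, $J=\R^2$ and $V=\N$.
Let $R_\square$ consist of the constant patterns whose domain is a set
$\{a,a'\}\times\{b,b'\}$ with $a\ne a'$ and $b\ne b'$. The Appendix gives an
explicit recipe for $D(R_\square)$, which makes no reference to the size of the
continuum.

\begin{theorem}\label{thm:ch}
The pair $D(R_\square)$ is dynamically consistent and Bayesian, and its prior and
posterior probabilities are Borel functions of the contingency
$\Phi\in\{0,1\}^{\N}$. It is event-based if and only if
$2^{\aleph_0}=\aleph_1$.
\end{theorem}

A modeler can thus hold a complete description of this DM's choices at both
dates. Even so, by the theorems of G\"odel and Cohen, ZFC (if consistent) neither
proves nor refutes that her updating is event-based.

\subsection{Finite Contingencies}
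In the examples above, every finite contingency is null, as in de~Finetti's fair
lottery on the integers. Some discontinuity is unavoidable, by
Theorem~\ref{thm:suffice}(1). One might therefore try to escape the negative
results by offering only bets with finitely many winning conditions. This works
for countable languages. It does not work for languages with a continuum of
statements, the size of the language in PZ's auction example.

\begin{theorem}\label{thm:finite}
Replace $\K$ by the set of nonempty finite subsets of $\Lang$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $\Lang$ is countable, a pair is event-based if and only if it is
dynamically consistent.
\item If $|\Lang|=2^{\aleph_0}$, then Theorems~\ref{thm:fail}--\ref{thm:noaxiom}
and Corollary~\ref{cor:twins} hold, with $\kappa=2^{\aleph_0}$ again the number
of bets. The pair that encodes $R_\square$ is event-based if and only if
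$2^{\aleph_0}=\aleph_1$. In all these pairs, every contingency is equivalent to a
single statement.
\end{enumerate}
\end{theorem}

\section{Relation to the Literature}\label{sec:lit}

The closest work is PZ, which follows Lipman (1999) and Blume, Easley and Halpern
(2021) in deriving a state-space from preferences. The model, the necessity of
dynamic consistency, its sufficiency in the finite case, and the criterion in
Lemma~\ref{lem:bs} are theirs. We know of no earlier extension of their finite
characterization, and of no earlier counterexample to such an extension.

Limits on the form of axioms have been studied since Scott and Suppes (1958); see
Chambers, Echenique and Shmaya (2014) for the connection with empirical content.
In the study of nonmonotonic reasoning, Schlechta (2004) and Ben-Naim (2005) rule
out universally quantified (``normal'') characterizations of certain consequence
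relations over infinite languages. Tur\'an and Yaggie (2014) exhibit a class of
belief revision operators that no finite set of postulates captures across all
finite languages. These results concern other models and more restricted kinds of
axioms than Definition~\ref{def:axiom}. Independence from standard set theories
has appeared in welfare economics (Zame, 2007) and in learning theory (Ben-David
et al., 2019). Theorem~\ref{thm:ch} is in the spirit of the latter paper.

Algebraic logic offers close analogues. The proof of
Theorem~\ref{thm:suffice}(2) is a Baire category argument in the manner of
Rasiowa and Sikorski (1950). Representations that preserve infinite operations
can lack first-order axiomatizations (Hirsch and Hodkinson, 1997; Egrot, 2017).
On the other hand, Egrot (2021) shows that the existence of separating sets
\emph{is} first-order axiomatizable when those sets are subject only to universal
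closure rules. PZ's criterion falls just outside that theorem, because (F3) asks
for \emph{some} common lower bound.

Several of our tools are classical. The diagonal step adapts the argument of
Souslin and Lusin for an analytic set that is not co-analytic (see Kechris, 1995,
and Mekler and V\"a\"an\"anen, 1993, for an uncountable version). The translation
of a formula into local constraints follows Tseitin (1968). The coloring form of
the continuum hypothesis used in Theorem~\ref{thm:ch} is also known, and belongs
to the tradition of Erd\H{o}s and Kakutani (1943). What is new is the
construction in Section~\ref{app:construction}, which turns the covering of a
space by nowhere dense sets into a question about a dynamically consistent
update.

\appendix
\section{Proofs}

\subsection{Preliminaries: Common Filters}
This subsection uses only that $\imp$ and $\impp$ are preorders on a set $\K$. A
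\emph{filter} of a preorder is a nonempty, upward closed set that contains a
lower bound for any two of its members. A filter with a null member is all of
$\K$. A \emph{common filter} is a filter of both $\imp$ and $\impp$. Under DC-A,
a nonempty set is a common filter as soon as it is upward closed for $\impp$ and
contains a $\imp$-lower bound for any two of its members.

The following criterion appears within the proof of PZ's Theorem~5. We include
the argument for completeness.

\begin{lemma}[PZ]\label{lem:bs}
A pair is event-based if and only if, whenever $\Psi\nimpp\Lambda$, some common
filter contains $\Psi$ and omits $\Lambda$. Such a pair is dynamically
consistent.
\end{lemma}

\begin{proof}
Suppose that the pair is event-based and $\Psi\nimpp\Lambda$. By (F1), some
$w\in W^\circ$ lies in $t(\Psi)\setminus t(\Lambda)$. By (F1) and (F3) at both
dates, $\{\Phi: w\in t(\Phi)\}$ is a common filter.

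Conversely, suppose that the criterion holds. Let $W$ be the set of
$\imp$-filters without $\imp$-null members, and put
$t(\Phi)=\{w\in W:\Phi\in w\}$. Let $W^\circ\subseteq W$ consist of the common
filters other than $\K$. At both dates, (F3) holds, implication gives inclusion,
and null contingencies are true in no state. If $\Phi\nimp\Psi$, the state
$\{\Gamma:\Phi\imp\Gamma\}$ lies in $t(\Phi)\setminus t(\Psi)$. If
$\Phi\nimpp\Psi$, the criterion supplies such a state in $W^\circ$. This gives
the remaining halves of (F1) and (F2).

Finally, let $\Psi\nimpp\Lambda$, and let $\fil$ be a common filter containing
$\Psi$ and omitting $\Lambda$. Then $\Psi\nimp\Lambda$, which proves DC-A. If
$\Psi\impp\Gamma$ and $\Psi\impp\Gamma'$, a $\imp$-lower bound of
$\Psi,\Gamma,\Gamma'$ in $\fil$ witnesses DC-B.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suffice}]
Fix $\Psi\nimpp\Lambda$. We find a common filter containing $\Psi$ and omitting
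$\Lambda$.

(1) Let $\fil=\{\Gamma:\Psi\impp\Gamma\}$, and take $\Gamma,\Gamma'\in\fil$. By
DC-B they have a common $\imp$-lower bound, and hence a greatest one, $\Theta$.
If $\Theta\notin\fil$, then DC-B with $\Theta$ in place of $\Lambda$ gives a
common $\imp$-lower bound $\Delta$ with $\Delta\nimpp\Theta$. Since
$\Delta\imp\Theta$, this contradicts DC-A. So $\Theta\in\fil$, and $\fil$ is a
common filter.

(2) We use the standard fact that no nonempty Polish space is a union of fewer
than $\cov$ nowhere dense sets (see Bartoszy\'nski and Judah, 1995).\footnote{An
isolated point lies in no nowhere dense set. A nonempty Polish space without
isolated points contains a dense $G_\delta$ copy of $\N^{\N}$, so all such spaces
have the same covering number.}
Let $T$ contain one representative of each posterior class whose members $\Theta$
satisfy $\Theta\impp\Psi$ and $\Theta\nimpp\Lambda$. Give the countable set $T$
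the discrete topology. The sequences $\theta=(\Theta_n)$ with
$\Theta_{n+1}\impp\Theta_n$ for all $n$ form a nonempty closed subset $X$ of
$T^{\N}$, which is a Polish space. For $\theta\in X$, put
\[
\fil_\theta=\{\Gamma:\Theta_n\impp\Gamma\text{ for some }n\}.
\]
This set is upward closed for $\impp$, contains $\Psi$, and omits $\Lambda$. Let
$B(\Gamma,\Gamma')$ be the set of $\theta$ such that $\fil_\theta$ contains
$\Gamma$ and $\Gamma'$ but no common $\imp$-lower bound of them.

We claim that $B(\Gamma,\Gamma')$ is nowhere dense. Suppose that an open set $U$
contains some $\theta\in B(\Gamma,\Gamma')$. Choose $n$ so large that
$\Theta_n\impp\Gamma$, $\Theta_n\impp\Gamma'$, and $U$ contains every member of
$X$ beginning with $\Theta_0,\dots,\Theta_n$. By DC-B, some $\Delta$ satisfies
$\Delta\imp\Gamma$, $\Delta\imp\Gamma'$, $\Delta\impp\Theta_n$ and
$\Delta\nimpp\Lambda$. Let $\Delta'\in T$ represent its posterior class. The
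members of $X$ beginning with $\Theta_0,\dots,\Theta_n,\Delta'$ form a nonempty
open subset of $U$ that misses $B(\Gamma,\Gamma')$. This proves the claim.

By DC-A, $B(\Gamma,\Gamma')$ depends only on the prior classes of $\Gamma$ and
$\Gamma'$. There are thus fewer than $\cov$ such sets, and some $\theta$ avoids
them all. Then $\fil_\theta$ is a common filter.

For the last assertion, DC-A ensures that there are no more posterior classes
than prior classes, so (2) applies.
\end{proof}

\subsection{The Construction}\label{app:construction}
Let $\Lang$ be infinite. Let $Y$ be a nonempty compact Hausdorff space with a
base of clopen sets, and with at most $\kappa$ clopen sets. Let $(N_i)_{i\in I}$
be closed nowhere dense subsets of $Y$, with $|I|\le\kappa$. The members of
$I\times\{1,2\}$ are called \emph{reports}. Example~\ref{ex:coin} is the case
$Y=I=\{0,1\}^{\N}$ and $N_u=\{u\}$.

For a set $a$ of reports, let $N(a)$ be the union of those $N_i$ for which both
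$(i,1)$ and $(i,2)$ belong to $a$. If $a$ is finite, $N(a)$ is closed and nowhere
dense. Put
\[
\Omega=Y\times2^{I\times\{1,2\}},\qquad
W=\{(y,a)\in\Omega: y\notin N(a)\},
\]
and give $\Omega$ the product topology. A \emph{cell} is a set of the form
\[
[c,F]=\{(y,a)\in\Omega: y\in c,\ F\subseteq a\},
\]
where $c\subseteq Y$ is clopen, $F$ is a finite set of reports, and
$c\cap N(F)=\varnothing$. Cells are clopen, there are at most $\kappa$ of them,
and they include $\varnothing$ and $\Omega$. Let $\Sets$ be the family of finite
unions of cells. We first give the contingencies these meanings.

\begin{lemma}\label{lem:language}
There is a surjection $\sigma:\K\to\Sets$ such that
$\sigma(\Phi\cup\Psi)=\sigma(\Phi)\cup\sigma(\Psi)$ for all $\Phi,\Psi$.
\end{lemma}

\begin{proof}
We find a set $X$ of size $\kappa$ and a map $\pi:\K\to2^X$ that preserves finite
unions and has every singleton in its range.

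If $\Lang$ is countable, identify it with the rationals in $X=[0,1]$, and let
$\pi(\Phi)$ be the set of accumulation points of $\Phi$. In general, Hausdorff's
theorem on independent families (Jech, 2003, Lemma~7.7) provides subsets
$(A_p)_{p\in X}$ of $\Lang$, with $|X|=\kappa$, such that any finitely many of
them have infinite intersection with the complements of any finitely many others.
Choose a nonprincipal ultrafilter $\mathcal U_p$ on $\Lang$ that contains $A_p$
and the complement of every other $A_{p'}$. Let
$\pi(\Phi)=\{p:\Phi\in\mathcal U_p\}$. This map preserves finite unions, and
$\pi(A_p)=\{p\}$.

Now list the cells as $(S_p)_{p\in X}$, allowing repetitions, and set
\[
\sigma(\Phi)=
\begin{cases}
\bigcup_{p\in\pi(\Phi)}S_p&\text{if $\pi(\Phi)$ is finite,}\\
\Omega&\text{otherwise.}
\end{cases}
\]
This map preserves finite unions and attains every cell, so it is onto $\Sets$.
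\end{proof}

Fix $\sigma$. For $Z\subseteq I$ and a clopen set $A\subseteq\Omega$, put
\[
a_Z=Z\times\{1,2\},\qquad q_Z(A)=\{y\in Y:(y,a_Z)\in A\},\qquad
\sigma_Z=q_Z\circ\sigma .
\]
The map $\sigma_Z$ preserves finite unions. Its range is the family of all clopen
subsets of $Y$, since $q_Z([c,\varnothing])=c$. Say that a pair \emph{realizes}
$Z$ if
\begin{equation}\label{eq:realize}
\Phi\imp\Psi\iff\sigma(\Phi)\subseteq\sigma(\Psi),\qquad
\Phi\impp\Psi\iff\sigma_Z(\Phi)\subseteq\sigma_Z(\Psi).
\end{equation}
Such a pair always exists. Let $\pref$ and $\preff$ rank the bets $x_\Phi$ by
pointwise comparison of the functions $x\mathbf 1_{\sigma(\Phi)}$ and
$x\mathbf 1_{\sigma_Z(\Phi)}$, respectively. Then $\Phi\imp\Psi$ says that
$\sigma(\Phi)\subseteq\sigma(\Psi)\cup\sigma(\Gamma)$ for all $\Gamma$, which is
equivalent to $\sigma(\Phi)\subseteq\sigma(\Psi)$. The same argument applies to
$\impp$.

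\begin{lemma}\label{lem:main}
Let a pair realize $Z$, and put $t(\Phi)=\sigma(\Phi)\cap W$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W$ is dense in $\Omega$, and $(W,t)$ is set-consistent and faithful to
$\pref$;
\item the pair is dynamically consistent;
\item the pair is event-based if and only if
$Y_Z=Y\setminus\bigcup_{i\in Z}N_i$ is dense in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every nonempty open subset of $\Omega$ contains a set $c\times\{a\}$ with $c$
nonempty and open and $a$ finite. As $N(a)$ is nowhere dense, this set meets $W$.
So $W$ is dense. Consequently, one clopen set is contained in another exactly
when the same is true of their intersections with $W$. This gives (F1), and also
(F2) because $\varnothing\in\Sets$. Set-consistency is inherited from $\sigma$.

For (F3), let $(y,a)\in W$ lie in cells $[c,F]\subseteq\sigma(\Phi)$ and
$[c',F']\subseteq\sigma(\Psi)$. Since $F\cup F'\subseteq a$, the point $y$ is
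outside the closed set $N(F\cup F')$. Choose a clopen set $d$ with
$y\in d\subseteq(c\cap c')\setminus N(F\cup F')$. Then $[d,F\cup F']$ is a cell
that contains $(y,a)$ and lies in $\sigma(\Phi)\cap\sigma(\Psi)$. It equals
$\sigma(\Gamma)$ for some $\Gamma$, as required.

(ii) DC-A holds because $q_Z$ is monotone. Let $\Psi,\Gamma,\Gamma',\Lambda$ be
as in DC-B. The clopen set $c_0=\sigma_Z(\Psi)\setminus\sigma_Z(\Lambda)$
contains some point $y$, and $(y,a_Z)$ lies in cells
$[c,F]\subseteq\sigma(\Gamma)$ and $[c',F']\subseteq\sigma(\Gamma')$. The open
set $c_0\cap c\cap c'$ is nonempty, and $N(F\cup F')$ is closed and nowhere
dense. So there is a nonempty clopen set
\[
d\subseteq(c_0\cap c\cap c')\setminus N(F\cup F').
\]
Choose $\Delta$ with $\sigma(\Delta)=[d,F\cup F']$. Then $\Delta\imp\Gamma$ and
$\Delta\imp\Gamma'$. Since $F\cup F'\subseteq a_Z$, we have $\sigma_Z(\Delta)=d$.
Hence $\Delta\impp\Psi$ and $\Delta\nimpp\Lambda$.

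(iii) Suppose that $Y_Z$ is dense, and let
$W^\circ=Y_Z\times\{a_Z\}\subseteq W$. Then
\[
t(\Phi)\cap W^\circ=(\sigma_Z(\Phi)\cap Y_Z)\times\{a_Z\}.
\]
Density gives (F1) and (F2) for $\preff$. The range of $\sigma_Z$ is closed under
finite intersections, which gives (F3). By (i), the pair is event-based.

Conversely, suppose that the pair is event-based, and let $c\subseteq Y$ be
nonempty and clopen. Choose $\Psi$ and $\Lambda$ with
$\sigma(\Psi)=[c,\varnothing]$ and $\sigma(\Lambda)=\varnothing$. By
Lemma~\ref{lem:bs}, some common filter $\fil$ contains $\Psi$ and omits
$\Lambda$. The closed sets $\sigma_Z(\Gamma)$, for $\Gamma\in\fil$, are directed
downward. None is empty, since otherwise $\Lambda\in\fil$. By compactness they
have a common point $y$, and $y\in\sigma_Z(\Psi)=c$.

We show that $y\in Y_Z$. Fix $i\in Z$, and for $k=1,2$ choose $\Gamma_k$ with
$\sigma(\Gamma_k)=[Y,\{(i,k)\}]$. Since $\sigma_Z(\Gamma_k)=Y$, both $\Gamma_k$
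belong to $\fil$. So some $\Delta\in\fil$ has
$\sigma(\Delta)\subseteq\sigma(\Gamma_1)\cap\sigma(\Gamma_2)$. As
$y\in\sigma_Z(\Delta)$, there is a cell $[d,F]\subseteq\sigma(\Delta)$ with
$y\in d$. The point $(y,F)$ belongs to this cell, and hence to both sets
$\sigma(\Gamma_k)$. Therefore $F$ contains $(i,1)$ and $(i,2)$. The definition of
a cell now gives $d\cap N_i=\varnothing$, so $y\notin N_i$.
\end{proof}

\begin{lemma}\label{lem:bayes}
Suppose that $Y=\{0,1\}^M$ for some set $M$. Then each $Z\subseteq I$ is realized
by a Bayesian pair $D_Z$. These pairs can be chosen so that, for each
observation, there is a finite $I_0\subseteq I$ such that its truth in $D_Z$
depends only on $Z\cap I_0$.
\end{lemma}

\begin{proof}
Both $Y$ and $\Omega$ are products of copies of $\{0,1\}$. Let $\nu$ and $m$ be
their fair-coin product measures, and put $m_Z(A)=\nu(q_Z(A))$ for clopen
$A\subseteq\Omega$. Let $D_Z$ be the pair represented by
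\begin{equation}\label{eq:utility}
x_\Phi\mapsto\tfrac x2\big(m(\sigma(\Phi))+m_Z(\sigma(\Phi))\big)
\qquad\text{and}\qquad
x_\Phi\mapsto x\,m_Z(\sigma(\Phi)).
\end{equation}
At either date, $\Phi$ implies $\Psi$ exactly when
$\sigma(\Phi)\setminus\sigma(\Psi)$ has measure zero. (For necessity, take
$\Gamma=\Psi$ in the definition of implication.) Since $m$ and $\nu$ are positive
on nonempty clopen sets, \eqref{eq:realize} follows.

To see that $D_Z$ is Bayesian, duplicate each state. The interpretation
$\Phi\mapsto t(\Phi)\times\{0,1\}$ on $W\times\{0,1\}$ is still set-consistent
and faithful. For clopen $A_0,A_1\subseteq\Omega$, let
\[
\mu\Big(\big((A_0\cap W)\times\{0\}\big)\cup\big((A_1\cap W)\times\{1\}\big)\Big)
=\tfrac12m(A_0)+\tfrac12m_Z(A_1).
\]
Because $W$ is dense, a clopen set is determined by its intersection with $W$. So
$\mu$ is a well-defined, finitely additive probability on the algebra of these
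sets. The event $E=W\times\{1\}$ has probability $\frac12$, and $\mu$ and
$\mu(\cdot\mid E)$ give \eqref{eq:utility}.

Finally, $\sigma$ does not depend on $Z$, and each clopen set $\sigma(\Phi)$
depends on finitely many coordinates. The utilities of a given bet therefore
depend on $Z$ only through its intersection with a fixed finite set.
\end{proof}

\subsection{Counterexamples and Impossibility}
We now apply the construction to particular spaces.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
(1) Let $A$ be the one-point compactification of a discrete set $I$ of size
$\aleph_1$, and let $Y=A^{\N}$. This compact Hausdorff space has a base of clopen
sets and has $\aleph_1$ clopen sets. For $i\in I$, let $N_i$ be the set of
sequences in which $i$ does not occur. It is closed because $i$ is isolated in
$A$. It has empty interior because a basic open set restricts only finitely many
terms. No sequence lists all of $I$, so the sets $N_i$ cover $Y$. By
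Lemma~\ref{lem:main}, a pair realizing $Z=I$ is dynamically consistent and not
event-based. It has $|\Sets|\le\aleph_1$ prior classes.

(2) Let $Y=\{0,1\}^{\N}$, and let $(N_i)_{i\in I}$ be a cover of $Y$ by $\cov$
closed nowhere dense sets. By Lemmas~\ref{lem:main} and~\ref{lem:bayes}, $D_I$ is
Bayesian, dynamically consistent, and not event-based. Its posterior classes
correspond to the countably many clopen subsets of $Y$, and it has
$|\Sets|\le\cov$ prior classes.

In both cases, Theorem~\ref{thm:suffice} shows that the number of prior classes
cannot be smaller.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encode}]
Let $C=\{0,1\}^{\Lang}$, a set of size $\kappa$. Group its points together when
they differ in finitely many coordinates. Each group is dense in $C$ and has
$|\Lang|<\kappa$ members, so there are $\kappa$ groups. Mapping the groups onto
$V$ gives a function $\chi:C\to V$ such that every $\chi^{-1}(v)$ is dense.

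Let $Y=C^J=\{0,1\}^{J\times\Lang}$, which has at most $\kappa$ clopen sets. Let
$I$ be the set of functions from nonempty finite subsets of $J$ to $C$, so that
$|I|=\kappa$. Put $N_i=\{y\in Y: y\text{ extends }i\}$. This set is closed. It is
nowhere dense because it fixes infinitely many binary coordinates. Define
\[
Z(R)=\{i\in I:\chi\circ i\in R\},\qquad D(R)=D_{Z(R)}.
\]
By Lemmas~\ref{lem:main} and~\ref{lem:bayes}, $D(R)$ is dynamically consistent
and Bayesian, and (2) and (3) hold.

A point $y$ lies in $Y_{Z(R)}$ exactly when $\chi\circ y:J\to V$ extends no
pattern in $R$. If $R$ is not solvable, $Y_{Z(R)}$ is therefore empty. If $f$
solves $R$, then $Y_{Z(R)}$ contains $\prod_{j\in J}\chi^{-1}(f(j))$, which is
dense in $Y$. Lemma~\ref{lem:main}(iii) now gives (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noaxiom}]
Regard $\kappa$ as a set of ordinals, and apply Theorem~\ref{thm:encode} with
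$J=V=\kappa$. There are $\kappa$ patterns. A \emph{rule} is a triple $(k,b,r)$,
where $k<\kappa$, $b\in\{0,1\}$ and $r$ is a pattern. It is read as ``forbid $r$
if bit $k$ equals $b$.'' For a set $G$ of rules and a string
$s\in\{0,1\}^\kappa$, let
\[
G[s]=\{r:(k,s_k,r)\in G\text{ for some }k<\kappa\}.
\]
Number the rules by a bijection with $\kappa$. Each string $s$ then also names a
set $G_s$ of rules, namely those whose number $\xi$ has $s_\xi=1$. Every set of
rules has such a name. Put $D^s=D(G_s[s])$. All these pairs have the same prior
implication relation. Now fix an axiom $\alpha$.

\smallskip
\emph{Step 1: Violation of $\alpha$ is expressed by a formula in the bits of $s$.}
For a fixed pattern $r$, the condition $r\in G_s[s]$ is the disjunction, over all
rules $(k,b,r)$, of ``$s_\xi=1$ and $s_k=b$,'' where $\xi$ is the number of the
rule. By Theorem~\ref{thm:encode}(2), the truth of an observation in $D^s$ is a
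fixed finite Boolean combination of such conditions. Substitute these expressions
for the observations in $\neg\alpha$. The result is a formula $\gamma$, built from
the atoms $s_k$ and $e_\xi$ by negations and disjunctions of length at most
$\kappa$, such that for every $s$,
\begin{equation}\label{eq:step1}
D^s\text{ violates }\alpha\iff\gamma(s,e)\text{ is true for some }e.
\end{equation}

\emph{Step 2: There is a single set $G$ of rules such that, for every $s$,}
\begin{equation}\label{eq:step2}
G[s]\text{ is solvable}\iff\gamma(s,e)\text{ is true for some }e.
\end{equation}
By induction on formulas, $\gamma$ has at most $\kappa$ subformulas. Assign
distinct unknowns to distinct subformulas, and write $f(\delta)$ for the value of
the unknown assigned to $\delta$. Index the terms of each disjunction by nonzero
members of $V$. The value $0$ will mean ``false,'' and the value of a true
disjunction will point to a true term. Impose the following requirements.
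\begin{enumerate}[label=(\alph*)]
\item If $\delta$ is the atom $s_k$, then $f(\delta)\ne0$ exactly when $s_k=1$.
\item If $\delta=\neg\varepsilon$, then exactly one of $f(\delta)$ and
$f(\varepsilon)$ is $0$.
\item If $\delta=\bigvee_{v\in H}\varepsilon_v$, then $f(\delta)\in H\cup\{0\}$.
Moreover, for each $v\in H$, if $f(\delta)=0$ then $f(\varepsilon_v)=0$, and if
$f(\delta)=v$ then $f(\varepsilon_v)\ne0$.
\item $f(\gamma)\ne0$.
\end{enumerate}
Each requirement forbids a set of patterns on one or two unknowns. Those in (a)
are forbidden conditionally on one bit, and so are given by rules. The others are
forbidden unconditionally, which is achieved by including both $(0,0,r)$ and
$(0,1,r)$. Let $G$ be the resulting set of rules. It does not depend on $s$.

Suppose that $f$ solves $G[s]$. Make each variable $e_\xi$ occurring in $\gamma$
true exactly when $f(e_\xi)\neq0$. By (a)--(c) and induction, a subformula
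$\delta$ is true exactly when $f(\delta)\ne0$. By (d), $\gamma$ is true.
Conversely, suppose that $\gamma(s,e)$ is true. Give each false subformula the
value $0$, each true disjunction the index of one of its true terms, and every
other unknown the value $1$. This satisfies (a)--(d), and proves
\eqref{eq:step2}.

\smallskip
\emph{Step 3: Diagonalization.} Choose the string $s$ with $G_s=G$. Then
$D^s=D(G[s])$. By Theorem~\ref{thm:encode}(1), \eqref{eq:step2} and
\eqref{eq:step1},
\[
D^s\text{ is event-based}\iff G[s]\text{ is solvable}
\iff D^s\text{ violates }\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twins}]
Call the set of listed axioms that a pair satisfies its \emph{profile}. Having a
given profile is a plain axiom, namely a countable conjunction of listed axioms
and their negations. There are at most $2^{\aleph_0}\le\kappa$ profiles. Hence
there is an axiom which says that a pair has the profile of some event-based,
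dynamically consistent Bayesian pair. If the corollary failed, this axiom would
classify every dynamically consistent Bayesian pair correctly, contrary to
Theorem~\ref{thm:noaxiom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ch}]
\emph{The recipe.} Only $\chi$ and $\sigma$ remain to be specified. If
$u\in C=\{0,1\}^{\N}$ has a positive, finite number of ones, let $\chi(u)$ be the
length of its last run of ones. Otherwise let $\chi(u)=0$. This function is Borel,
and each $\chi^{-1}(n)$ is dense.

A \emph{code} for $[c,F]$ consists of a finite list of coordinates of $Y$, a truth
table on them that defines $c$, and a list of the members of $F$. It is thus a
finite tuple of integers, real numbers and binary sequences. The codes form an
uncountable standard Borel space. Identify this space with $[0,1]$ by the usual
Borel bijection, obtained from interleaving digits and the Schr\"oder--Bernstein
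construction. Whether a code satisfies $c\cap N(F)=\varnothing$ is settled by
finitely many equalities between its entries and finitely many of their digits,
so this condition is Borel. Let $S_p$ be the cell coded by $p$ if the condition
holds, and $\varnothing$ otherwise. Define $\sigma$ as in
Lemma~\ref{lem:language}, using accumulation points.

\smallskip
\emph{Measurability.} The compact set $\pi(\Phi)$ meets an open set
$U\subseteq[0,1]$ exactly when some closed rational interval inside $U$ contains
infinitely many members of $\Phi$. So $\pi$ is a Borel map into the space of
compact subsets of $[0,1]$. In that space the finite sets form a Borel family, on
which increasing enumeration is Borel. Finally, let $Z=Z(R_\square)$, which is a
Borel set. The values of $m$ and $m_Z$ on a finite union of coded cells depend
only on the truth tables, on which of the listed coordinates and reports
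coincide, and on which of the listed reports belong to $a_Z$. Both probabilities
in \eqref{eq:utility} are therefore Borel in $\Phi$.

\smallskip
\emph{The equivalence.} By Theorem~\ref{thm:encode}, it remains to show that
$R_\square$ is solvable if and only if $2^{\aleph_0}=\aleph_1$.

Suppose that $2^{\aleph_0}=\aleph_1$. Then $\R$ has a well-ordering $\preceq$ in
which each set $\{b:b\preceq a\}$ is countable. Choose an injection $g_a$ from
this set into $\N$, and let
\[
f(a,b)=
\begin{cases}
2g_a(b)&\text{if }b\preceq a,\\
2g_b(a)+1&\text{if }a\prec b.
\end{cases}
\]
No even value is taken twice with the same first argument, and no odd value is
taken twice with the same second argument. So $f$ solves $R_\square$.

Suppose instead that $2^{\aleph_0}>\aleph_1$, and let $f:\R^2\to\N$. Fix
$B\subseteq\R$ of size $\aleph_1$. For every $a\in\R$ there are $n\in\N$ and
distinct $b,b'\in B$ with $f(a,b)=f(a,b')=n$. There are only $\aleph_1$ triples
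$(n,b,b')$, so two distinct reals $a,a'$ share one. Then $f$ is constant on
$\{a,a'\}\times\{b,b'\}$, and does not solve $R_\square$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Implication remains a preorder on the smaller domain. Indeed, if $\Phi\imp\Psi$
and $\Psi\imp\Lambda$, then for all $x$ and all finite $\Gamma$,
\[
x_{\Lambda\cup\Gamma}\sim x_{\Psi\cup\Lambda\cup\Gamma}
\sim x_{\Phi\cup\Psi\cup\Lambda\cup\Gamma}\sim x_{\Phi\cup\Lambda\cup\Gamma}.
\]
Hence Lemma~\ref{lem:bs} and Theorem~\ref{thm:suffice} still apply. If $\Lang$ is
countable, so is $\K$, and (1) follows.

For (2), we have $|\Sets|\le\kappa=|\Lang|$. In place of
Lemma~\ref{lem:language}, choose a surjection $\sigma_0:\Lang\to\Sets$ and put
$\sigma(\Phi)=\bigcup_{\phi\in\Phi}\sigma_0(\phi)$. This map preserves finite
unions, and makes every contingency equivalent to a single statement. In the
proof of Theorem~\ref{thm:encode}, take $C=\{0,1\}^{\N}$, which has size
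$\kappa$. The language enters the proofs of the stated results nowhere else.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Bartoszy\'nski, T., and H. Judah (1995). \emph{Set Theory: On the Structure
of the Real Line}. A K Peters.
\item Ben-David, S., P. Hrube\v{s}, S. Moran, A. Shpilka, and A. Yehudayoff
(2019). ``Learnability can be undecidable.'' \emph{Nature Machine Intelligence} 1.
\item Ben-Naim, J. (2005). ``Pivotal and pivotal-discriminative consequence
relations.'' \emph{Journal of Logic and Computation} 15. arXiv:cs/0603006.
\item Blume, L., D. Easley, and J. Y. Halpern (2021). ``Constructive decision
theory.'' \emph{Journal of Economic Theory} 196.
\item Chambers, C. P., F. Echenique, and E. Shmaya (2014). ``The axiomatic
structure of empirical content.'' \emph{American Economic Review} 104.
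\item Egrot, R. (2017). ``Non-elementary classes of representable posets.''
\emph{Proceedings of the American Mathematical Society} 145. arXiv:1607.04990.
\item Egrot, R. (2021). ``Recursive axiomatisations from separation properties.''
\emph{Journal of Symbolic Logic} 86. arXiv:1907.00202.
\item Erd\H{o}s, P., and S. Kakutani (1943). ``On non-denumerable graphs.''
\emph{Bulletin of the American Mathematical Society} 49.
\item Hirsch, R., and I. Hodkinson (1997). ``Complete representations in algebraic
logic.'' \emph{Journal of Symbolic Logic} 62.
\item Jech, T. (2003). \emph{Set Theory}, third edition. Springer.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Lipman, B. L. (1999). ``Decision theory without logical omniscience: Toward
an axiomatic framework for bounded rationality.'' \emph{Review of Economic
Studies} 66.
\item Mekler, A., and J. V\"a\"an\"anen (1993). ``Trees and $\Pi^1_1$-subsets of
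${}^{\omega_1}\omega_1$.'' \emph{Journal of Symbolic Logic} 58.
\item Piermont, E., and P. Zuazo-Garin (2026). ``Failures of contingent
thinking.'' arXiv:2007.07703, version of January 2026; first posted July 2020.
\item Rasiowa, H., and R. Sikorski (1950). ``A proof of the completeness theorem
of G\"odel.'' \emph{Fundamenta Mathematicae} 37.
\item Schlechta, K. (2004). \emph{Coherent Systems}. Elsevier.
\item Scott, D., and P. Suppes (1958). ``Foundational aspects of theories of
measurement.'' \emph{Journal of Symbolic Logic} 23.
\item Tseitin, G. S. (1968). ``On the complexity of derivation in propositional
calculus.'' In \emph{Studies in Constructive Mathematics and Mathematical Logic,
Part II}.
\item Tur\'an, G., and J. Yaggie (2014). ``Non-characterizability of belief
revision: An application of finite model theory.'' arXiv:1403.6512.
\item Zame, W. R. (2007). ``Can intergenerational equity be operationalized?''
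\emph{Theoretical Economics} 2.
\end{list}

\end{document}
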